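# Variational Inequalities for Generalized Quasi-Monotone Maps with Nonaffine Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kang and Lee proved an existence theorem for variational inequalities with $M$-$\eta$-quasi-monotone maps, where the skew kernel $\eta$ is affine and weakly continuous in each variable. We prove two existence theorems that need neither affinity nor weak continuity. The main one concerns $\eta(x,y)=h'(x-y)$, where $h$ is an even convex function on a reflexive Banach space, with a strong minimum at $0$ and a derivative that is uniformly continuous on bounded sets. It applies to coercive demicontinuous $M$-$\eta$-quasi-monotone maps on a closed convex set $K$, under a boundary condition. When $h'$ is the duality map of a uniformly smooth space, we deduce that the problem is solvable for every coercive demicontinuous $M$-$\eta$-quasi-monotone map if and only if $K$ is a nonexpansive retract. The second theorem concerns skew kernels admitting a continuous choice of means, and it implies the theorem of Kang and Lee.

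**Keywords**—$M$-$\eta$-quasimonotone, Variational inequality problem, Duality map, Nonexpansive retract, Stable sets.

## 1. INTRODUCTION AND PRELIMINARIES

Let $X$ and $Y$ be real Banach spaces and let $K\subset X$ be nonempty and convex. Consider a map $T:K\to Y^*$ and a *kernel* $\eta:K\times K\to Y$, which is always assumed to be skew: $\eta(x,y)+\eta(y,x)=0$. We put
$$f(y,x)=\langle T(y),\eta(x,y)\rangle$$
and study the following problems.

(SVIP) Find $y\in K$ with $f(y,x)\ge0$ for every $x\in K$.

(GSVIP) Find $y\in K$ such that every $x\in K\setminus\{y\}$ satisfies $f(u,x)\ge 0$ for some $u\in\operatorname{seg}(x,y]$.

A solution of (SVIP) solves (GSVIP), with $u=y$.

Kang and Lee [1, Theorem 2.6], extending work of Hadjisavvas and Schaible [2], solved these problems for hemicontinuous $M$-$\eta$-quasi-monotone maps with $Y=X$. They assumed that $K$ has an inner point, that $\eta$ is weakly continuous in each variable, and that
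$$\eta(\cdot,y)\ \text{ is affine for every } y\in K. \tag{$*$}$$
They also assumed either that $K$ is weakly compact, or that $X$ is reflexive, $K$ is closed and the following coercivity condition holds.

**(C)** There is $\rho>0$ such that every $y\in K$ with $\|y\|\ge\rho$ satisfies $f(y,w)\le0$ for some $w\in K$ with $\|w\|<\rho$.

Condition (C) is automatic when $K$ is bounded.

Aussel and Hadjisavvas [3] showed that inner points are unnecessary when $\eta(x,y)=x-y$. Their theorem was extended to equilibrium problems by Bianchi and Pini [4], Castellani and Giuli [5], and Cotrina and García [6]. For quasi-monotone problems on weakly compact or unbounded sets, these extensions rely on quasiconvexity and lower semicontinuity of $f(y,\cdot)$, or of a minorant vanishing at $y$. Such assumptions generally fail for the kernel $\eta(x,y)=J(x-y)$, where $J$ is the normalized duality map. With this kernel, (SVIP) is the problem studied for accretive maps by Aoyama, Iiduka and Takahashi [7]. The resolvent methods of the accretive theory do not carry over, because adding a multiple of the identity can destroy quasimonotonicity.

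In this paper, we solve (SVIP) for a class of kernels that includes $J(x-y)$ in every uniformly smooth space, strictly convex or not. Theorem 2.7 asks that $K$ be closed and that $T$ be demicontinuous and $M$-$\eta$-quasi-monotone, and satisfy (C) and a boundary condition. For these kernels, Theorem 2.8 shows that the boundary condition can be omitted exactly when the following consequence of $(*)$ holds:
$$\text{for all } x_1,\dots,x_n\in K \text{ and } \alpha_i>0, \text{ some } y\in K \text{ satisfies } \sum_{i=1}^n\alpha_i\eta(x_i,y)=0. \tag{$**$}$$
Theorem 2.7 concerns a special class of kernels and assumes more than hemicontinuity, so it does not by itself contain [1, Theorem 2.6]. That result follows from the simpler Theorem 2.10, which treats general kernels whose means can be chosen continuously.

The alternative between a finite cover and the finite intersection property is modeled on [3], and the use of a minimal set follows Kirk [8]. Minimizing a limit of distance functions is a standard device for accretive maps; see Reich [9]. For $J$, condition $(**)$ is related to the optimal sets of Beauzamy and Maurey [10]. Barycenters also replace convexity, under compactness assumptions, in the metric equilibrium problems of [11]. The main new step here is to shrink, by quasimonotonicity alone, certain subsets of $K$ on which the problem can be localized. It needs neither uniqueness nor continuity of means.

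Topological terms refer to the norm unless stated otherwise, and dual pairings are written in either order.

**Definition 1.1.** (See [1].)

(i) $T$ is *$\eta$-quasi-monotone* if $f(y,x)>0$ implies $f(x,y)\le0$, for all $x,y\in K$.

(ii) $T$ is *$M$-$\eta$-quasi-monotone* if, for all distinct $x,y\in K$ and all $\varepsilon\in(0,1]$, there is $u\in\operatorname{seg}[\varepsilon x+(1-\varepsilon)y,y]$ for which $f(u,x)>0$ implies $f(x,u)\le0$.

The defining relations are read as implications, as they are in the proofs of [1].

**Remark 1.1.** Clearly (i) implies (ii). The converse holds if $f(u,x)\to f(y,x)$ and $f(x,u)\to f(x,y)$ whenever $u\to y$ along $\operatorname{seg}[x,y]$. Indeed, if both limits were positive, (ii) would fail for small $\varepsilon$. Compare [1, Proposition 2.3].

**Definition 1.2.** $T$ is *demicontinuous* if it is norm-to-weak\* continuous. It is *hemicontinuous* if its restriction to each segment has this property.

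**Definition 1.3.** Let $X$ be reflexive and $Y=X^*$, so that $T$ takes values in $X$. We call $\eta$ a *gradient kernel* if $\eta(x,y)=h'(x-y)$, where $h:X\to\mathbb R$ is even, convex and Fréchet differentiable, $h(0)=0$, and

(H1) $h'$ is uniformly continuous on bounded sets;

(H2) $h(v_n)\to0$ implies $v_n\to0$.

Then $h\ge0$, $h'$ is odd, and $h$ and $h'$ are bounded on bounded sets. By (H2), $\inf_{\|v\|\ge r}h(v)>0$ for every $r>0$. Hence (H2) also holds for nets, and convexity gives $h(v)\to\infty$ as $\|v\|\to\infty$. We shall often use the inequalities
$$D(v,u):=h(v)-h(u)-\langle h'(u),v-u\rangle\ge0,\qquad \langle h'(u),u\rangle\ge h(u). \tag{1.1}$$

If $X$ is uniformly smooth, the choice $h=\frac12\|\cdot\|^2$ shows that $J(x-y)$ is a gradient kernel. The following example is covered by Theorem 2.8, but it is not a rescaled accretive problem, and it lacks the quasiconvexity discussed above.

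**Example 1.1.** Give $X=\mathbb R\times L^4[0,1]$ the uniformly smooth norm $(s^2+\|w\|^2)^{1/2}$, and let $\eta(x,y)=J(x-y)$. The set $K=[0,1]\times\{w:|w|\le1\text{ a.e.}\}$ is a nonexpansive retract of $X$, by truncation. Define
$$T(s,w)=(1,\gamma(s)w),\qquad \gamma(s)=\operatorname{dist}\big(s,\{0,1,\tfrac12,\tfrac13,\dots\}\big).$$
Then $T$ is Lipschitz and has the following properties.

(i) $T$ is $\eta$-quasi-monotone.

(ii) There is no function $\theta:K\to(0,\infty)$ for which $\theta T$ is accretive.

(iii) For some $y\in K$, every lower semicontinuous quasi-convex minorant of $f(y,\cdot)$ is negative at $y$.

**Proof.** (i) Let $y=(s,w)$ and $x=(s',w+k)$, where $\sigma=s'-s\ge0$. Put $q=-\langle w,Jk\rangle$, so that $|q|\le\|k\|$. If $f(y,x)$ and $f(x,y)$ are both positive, then
$$\gamma(s)q<\sigma<\gamma(s')(q-\|k\|^2).$$
In particular $q>0$. Since $\gamma$ is $1$-Lipschitz, we reach the contradiction
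$$\gamma(s')q^2\le\gamma(s')\|k\|^2<(\gamma(s')-\gamma(s))q\le\sigma q<\gamma(s')q^2.$$

(ii) Suppose that $\theta T$ is accretive. The points with constant $w$ form a Euclidean plane, in which $\theta T$ is monotone. Let $P_n=(1/n,1)$, and let $Q_n=(m_n,1/2)$, where $m_n$ is the midpoint of $[1/(n+1),1/n]$. Monotonicity gives
$$\theta(P_{n+1})\le\tfrac34\theta(Q_n),\qquad \tfrac54\theta(Q_n)\le\theta(P_n),\qquad \theta(0,1)\le\theta(P_n).$$
The first two inequalities give $\theta(P_n)\to0$, which contradicts the third.

(iii) Let $k$ be $1$-periodic, equal to $1/2$ on $[0,2/3)$ and to $-1$ on $[2/3,1)$. Then $\int_0^1k=0$ and $\int_0^1k^3<0$. The points $x_n=(3/4,\,1/4+k(n\,\cdot))$ of $K$ converge weakly to $y=(3/4,1/4)$, and $f(y,x_n)$ is a negative constant. The claim follows because closed convex sets are weakly closed. ∎

## 2. VARIATIONAL INEQUALITY PROBLEMS WITH NONAFFINE KERNELS

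In this section, we introduce stable subsets of $K$ and show that a minimal one consists of a single solution.

A *mixture* on $C\subset K$ is a finite formal sum $\mu=\sum\alpha_ip_i$, where $\alpha_i>0$ and each $p_i$ is an ultrafilter on $K$ containing a bounded subset of $C$. Its *mass* is $\sum\alpha_i$. The principal ultrafilter at $x$ is denoted by $\delta_x$, and $\mu$ is *finite* if all the $p_i$ are principal. For a real function $g$ that is bounded on bounded sets, put
$$\mu[g]=\sum_i\alpha_i\lim_{p_i}g .$$

From here through Theorem 2.9, $X$ is reflexive, $K$ is closed and $\eta$ is a gradient kernel. For a mixture $\mu$ on $K$ and $y\in X$, define $\psi_\mu(y)\in\mathbb R$ and $\eta_\mu(y)\in X^*$ by
$$\psi_\mu(y)=\mu[h(\cdot-y)],\qquad \langle\eta_\mu(y),e\rangle=\mu[\langle h'(\cdot-y),e\rangle]\quad(e\in X).$$
The function $\psi_\mu$ is nonnegative and convex, and it tends to infinity with $\|y\|$. By (H1), it has the continuous derivative $-\eta_\mu$. Hence its set $Z(\mu,C)$ of minimizers over a nonempty closed convex set $C$ is nonempty, bounded, closed and convex. For $y\in C$,
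$$y\in Z(\mu,C)\iff\langle\eta_\mu(y),u-y\rangle\le0\ \text{ for all }u\in C. \tag{2.1}$$
For $y\in K$, put
$$f_\mu(y)=\langle T(y),\eta_\mu(y)\rangle=\mu[f(y,\cdot)].$$
If $T$ is demicontinuous, then $f_\mu$ is continuous, since weakly convergent sequences are bounded.

**Definition 2.1.** A nonempty closed convex set $C\subset K$ is *stable* if $f_\mu(y)\ge0$ for every mixture $\mu$ on $K$ and every $y\in Z(\mu,C)$.

The mixtures in this definition range over all of $K$. Taking $\mu=\delta_x$ shows that, if $\{y\}$ is stable, then $y$ solves (SVIP).

Our boundary condition is the following.

**(B)** If $y,x_1,\dots,x_n\in K$, $\alpha_i>0$, and $\xi=\sum\alpha_i\eta(x_i,y)$ satisfies $\langle\xi,u-y\rangle\le0$ for all $u\in K$, then $\langle T(y),\xi\rangle\ge0$.

By (2.1), it says that $f_\lambda\ge0$ on $Z(\lambda,K)$ for every finite mixture $\lambda$.

**Proposition 2.2.**

(a) *If $(u_j)$ and $(v_j)$ are bounded nets with $D(v_j,u_j)\to0$, then $h'(v_j)-h'(u_j)\to0$.*

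(b) *Let $C\subset K$ be nonempty, closed and convex, and let $\lambda=\sum\alpha_i\delta_{z_i}$ be a finite mixture. If $(y_j)$ is a bounded net in $C$ with $\psi_\lambda(y_j)\to\min_C\psi_\lambda$, then $\eta(z_i,y_j)\to\eta(z_i,y)$ for every $i$ and every $y\in Z(\lambda,C)$.*

**Proof.** (a) Let $\omega$ be the modulus of continuity of $h'$ on a sufficiently large ball. For $\|e\|=1$ and $0<s\le1$,
$$h(u_j)+\langle h'(u_j),v_j+se-u_j\rangle\le h(v_j+se)\le h(v_j)+s\langle h'(v_j),e\rangle+s\omega(s).$$
Thus $\|h'(u_j)-h'(v_j)\|\le D(v_j,u_j)/s+\omega(s)$. Take the upper limit in $j$ and then let $s\to0$.

(b) By (2.1),
$$\sum_i\alpha_iD(z_i-y_j,z_i-y)=\psi_\lambda(y_j)-\psi_\lambda(y)+\langle\eta_\lambda(y),y_j-y\rangle\le\psi_\lambda(y_j)-\psi_\lambda(y).$$
Each term on the left therefore tends to $0$, and (a) applies. ∎

The next proposition is a version, for $h$, of the normal structure of uniformly smooth spaces, which is due to Baillon and Turett (see [12]).

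**Proposition 2.3.** *Let $C\subset K$ be nonempty, bounded, closed and convex. Let $\nu$ be a finite mixture on $C$ or a single ultrafilter containing $C$. If $Z(\nu,C)=C$, then $C$ is a singleton.*

**Proof.** Suppose first that $\nu=\sum\alpha_i\delta_{z_i}$. Proposition 2.2(b), applied to the constant net $y_j=z_1$, gives $h'(z_1-y)=0$ for all $y\in C$. By (1.1) and (H2), $y=z_1$.

Now let $\nu$ be an ultrafilter, $c\in C$ its weak limit, and $r$ the constant value of $\psi_\nu$ on $C$. Fix $x\in C$. Since $\psi_\nu$ is constant on $\operatorname{seg}[c,x]$, we have $\langle\eta_\nu(c),c-x\rangle=0$. Hence, as $x'$ runs along $\nu$,
$$h(x'-c)\to r,\qquad \langle h'(x-c),x'-c\rangle\to0,$$
$$D(x-x',x-c)\to r-h(x-c),\qquad D(x'-x,x'-c)\to0.$$
Choose $x_n\in C$ with $h(x_n-c)\to r$. Then choose $x_n'\in C$ so that, for $x=x_n$ and $x'=x_n'$, these four quantities are within $1/n$ of their limits. By Proposition 2.2(a),
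$$h'(x_n-x_n')-h'(x_n-c)\to0,\qquad h'(x_n'-x_n)-h'(x_n'-c)\to0.$$
As $h'$ is odd, $h'(x_n-c)+h'(x_n'-c)\to0$. Pairing with $x_n'-c$ and using (1.1), we obtain
$$h(x_n'-c)\le\langle h'(x_n'-c),x_n'-c\rangle\to0.$$
Thus $r=0$. By (H2), $\nu$ converges in norm to every point of $C$, so $C$ is a singleton. ∎

**Proposition 2.4.** *Let $T$ be demicontinuous.*

(a) *If* (B) *holds, then $K$ is stable.*

(b) *The intersection of a nonempty chain of bounded stable sets is stable.*

(c) *Let $C$ be stable and let $\nu$ be a mixture on $K$. If $f_\nu\le0$ on a neighborhood of $Z(\nu,C)$ in $C$, then $Z(\nu,C)$ is stable.*

**Proof.** (a) Let $y\in Z(\mu,K)$. Let $m$ be the mass of $\mu$, and let $E\subset K$ be a bounded set belonging to all its ultrafilters. Since $X$ is reflexive, $\eta_\mu(y)/m$ lies in the weakly closed convex hull of $\eta(E,y)$, which is also its norm closed convex hull. So there are finite mixtures $\lambda_n$ on $E$, of mass $m$, with $\eta_{\lambda_n}(y)\to\eta_\mu(y)$.

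Choose $y_n\in Z(\lambda_n+\delta_y,K)$. Minimality, convexity and (2.1) give
$$h(y-y_n)\le\psi_{\lambda_n}(y)-\psi_{\lambda_n}(y_n)\le\langle\eta_{\lambda_n}(y),y_n-y\rangle\le\langle\eta_{\lambda_n}(y)-\eta_\mu(y),y_n-y\rangle.$$
The first inequality shows that $(y_n)$ is bounded, and the whole chain then gives $y_n\to y$. By (H1), $\eta_{\lambda_n+\delta_y}(y_n)\to\eta_\mu(y)$. By (B), $\langle T(y_n),\eta_{\lambda_n+\delta_y}(y_n)\rangle\ge0$. Hence $f_\mu(y)\ge0$.

(b), (c) Let $C_0$ be the set whose stability is claimed. It is closed and convex, and it is nonempty by weak compactness. Let $y\in Z(\mu,C_0)$ and put $\mu'=\mu+\delta_y$. We first observe that
$$\text{if }\psi_{\mu'}(y_j)\le\psi_{\mu'}(y)\text{ and all weak cluster points of }(y_j)\text{ lie in }C_0,\text{ then }y_j\to y. \tag{2.2}$$
Indeed, the inequality reads $\psi_\mu(y_j)+h(y-y_j)\le\psi_\mu(y)$, so the net is bounded. Weak compactness and weak lower semicontinuity give $\liminf\psi_\mu(y_j)\ge\psi_\mu(y)$. Hence $h(y-y_j)\to0$, and (2.2) follows.

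For (b), choose $y_C\in Z(\mu',C)$ for each member $C$ of the chain, and direct the chain by reverse inclusion. Then $y_C\to y$ by (2.2), and $f_{\mu'}(y_C)\ge0$ by stability. Therefore $f_\mu(y)=f_{\mu'}(y)\ge0$.

For (c), choose $y_n\in Z(n\nu+\mu',C)$, as in Tikhonov regularization. We have
$$n\psi_\nu(y_n)+\psi_{\mu'}(y_n)\le n\psi_\nu(y)+\psi_{\mu'}(y),\qquad \psi_\nu(y)\le\psi_\nu(y_n).$$
It follows that $\psi_{\mu'}(y_n)\le\psi_{\mu'}(y)$ and $\psi_\nu(y_n)\to\min_C\psi_\nu$. So $y_n\to y$ by (2.2), and $f_\nu(y_n)\le0$ for large $n$. Stability of $C$ gives $nf_\nu(y_n)+f_{\mu'}(y_n)\ge0$. Thus $f_{\mu'}(y_n)\ge0$ for large $n$, and again $f_\mu(y)\ge0$. ∎

We need the following finite-dimensional theorem of Hartman and Stampacchia.

**Theorem 2.5.** (See [13].) *If $F\subset X$ is a nonempty finite-dimensional compact convex set and $V:F\to X^*$ is continuous, then some $y\in F$ satisfies $\langle V(y),u-y\rangle\le0$ for all $u\in F$.*

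Quasimonotonicity enters the main theorem through the next proposition.

**Proposition 2.6.** *Let $T$ be $\eta$-quasi-monotone, $C\subset K$ closed and convex, $a\in C$ and $R>0$. At least one of the following holds.*

(I) *There is a mixture $\nu$ on $C$, either finite or a single ultrafilter, such that $f_\nu\le0$ on a neighborhood of $Z(\nu,C)$ in $C$.*

(II) *There is $y_0\in C$ with $h(y_0-a)=R$ such that $f(z,y_0)\le0$ whenever $z\in C$ and $\langle\eta(z,y_0),a-y_0\rangle>0$.*

**Proof.** Let $S=\{y\in C:h(y-a)\le R\}$, a bounded closed convex set. For $z\in C$ and $y\in S$, put
$$g(z,y)=\max\{R-h(y-a),\ \langle\eta(z,y),a-y\rangle\},\qquad m(z,y)=\min\{f(z,y),g(z,y)\}.$$
Both functions are continuous in $y$. Consider the sets
$$\{y\in S:m(z,y)\le\varepsilon\},\qquad z\in C,\ \varepsilon>0. \tag{2.3}$$

*Case 1: the sets (2.3) do not have the finite intersection property.* Then there are $z_1,\dots,z_n\in C$ and $\varepsilon>0$ with $\max_im(z_i,y)>\varepsilon$ on $S$. Define continuous maps on $S$ by
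$$\alpha_i(y)=\frac{(m(z_i,y)-\varepsilon)_+}{\sum_k(m(z_k,y)-\varepsilon)_+},\qquad V(y)=\sum_i\alpha_i(y)\eta(z_i,y).$$
Let $F$ be the convex hull of a finite subset of $C$ containing $a$. Theorem 2.5 gives $y_F\in F\cap S$ with
$$\langle V(y_F),u-y_F\rangle\le0\qquad\text{for all }u\in F\cap S. \tag{2.4}$$
If $h(y_F-a)=R$, then $\langle\eta(z_i,y_F),a-y_F\rangle>\varepsilon$ whenever $\alpha_i(y_F)>0$. This contradicts (2.4) for $u=a$. So $h(y_F-a)<R$, and (2.4) extends along segments to all $u\in F$. By (1.1),
$$\sum_i\alpha_i(y_F)h(z_i-y_F)\le\sum_i\alpha_i(y_F)h(z_i-u)\qquad\text{for all }u\in F.$$

Direct the sets $F$ by inclusion, and pass to a subnet on which each $\alpha_i(y_F)$ has a limit $\alpha_i$. Put $I=\{i:\alpha_i>0\}$ and $\nu=\sum_{i\in I}\alpha_i\delta_{z_i}$. The net $(y_F)$ is bounded, and each $u\in C$ eventually belongs to $F$. Hence $\psi_\nu(y_F)\to\min_C\psi_\nu$.

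For $i\in I$, eventually $f(z_i,y_F)>\varepsilon$. By Proposition 2.2(b), every $y\in Z(\nu,C)$ satisfies
$$f(z_i,y)=-\langle T(z_i),\eta(z_i,y)\rangle=\lim_F f(z_i,y_F)\ge\varepsilon.$$
So the relatively open set $\{u\in C:f(z_i,u)>0\text{ for all }i\in I\}$ contains $Z(\nu,C)$. On this set, quasimonotonicity gives $f(u,z_i)\le0$ for all $i\in I$, and hence $f_\nu(u)\le0$. Thus (I) holds.

*Case 2: the sets (2.3) have the finite intersection property.* Let $\nu$ be an ultrafilter on $K$ containing all of them. Then
$$\min\{f_\nu(z),\ \nu[g(z,\cdot)]\}=\nu[m(z,\cdot)]\le0\qquad\text{for all }z\in C. \tag{2.5}$$
Hence $f_\nu\le0$ on $U=\{z\in C:\nu[g(z,\cdot)]>0\}$, which is relatively open by (H1). If $Z(\nu,C)\subset U$, then (I) holds.

Otherwise, take $y_0\in Z(\nu,C)\setminus U$. For $y\in S$,
$$\langle\eta(y_0,y),a-y\rangle=\langle h'(y_0-y),y_0-y\rangle-\langle\eta(y,y_0),a-y_0\rangle.$$
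Taking limits along $\nu$ and using (1.1) and (2.1), we obtain
$$0\ge\nu[g(y_0,\cdot)]\ge\psi_\nu(y_0)-\langle\eta_\nu(y_0),a-y_0\rangle\ge\psi_\nu(y_0).$$
By (H2), $\nu$ converges to $y_0$ in norm. Therefore $y_0\in S$ and $g(y_0,y_0)\le0$, which means that $h(y_0-a)=R$. Moreover, (2.5) becomes $m(z,y_0)\le0$ for all $z\in C$. This gives (II). ∎

We can now prove the main theorem.

**Theorem 2.7.** *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $\eta$ be a gradient kernel. Let $T:K\to X$ be a demicontinuous $M$-$\eta$-quasi-monotone map satisfying* (B). *Assume that either*

(a) *$K$ is bounded, or*

(b) *condition* (C) *holds.*

*Then* (SVIP), *and hence* (GSVIP), *has a solution.*

**Proof.** By Remark 1.1, $T$ is $\eta$-quasi-monotone. By Proposition 2.4(a), $K$ is stable.

We first show that a solution exists as soon as there is a bounded stable set. In that case, Proposition 2.4(b) and Zorn's lemma give a minimal bounded stable set $C$. Apply Proposition 2.6 with any $a\in C$ and $R>\sup_{y\in C}h(y-a)$. Alternative (II) is impossible, so (I) holds for some $\nu$. By Proposition 2.4(c), $Z(\nu,C)$ is stable, and minimality gives $Z(\nu,C)=C$. By Proposition 2.3, $C$ is a singleton, and its point solves (SVIP). In particular, this proves the theorem under (a).

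Now assume (b), and fix $a\in K$. Choose $R$ so large that $h(y-a)=R$ implies both $\|y\|\ge\rho$ and $h(w-y)>h(w-a)$ for all $\|w\|<\rho$. This is possible because $h$ is bounded on bounded sets and tends to infinity at infinity.

Apply Proposition 2.6 with $C=K$. If (I) holds, then $Z(\nu,K)$ is a bounded stable set by Proposition 2.4(c), and we are done.

Suppose that (II) holds. We show that $y_0$ is a solution. By (C), there is $w\in K$ with $\|w\|<\rho$ and $f(y_0,w)\le0$. By (1.1),
$$\langle\eta(w,y_0),a-y_0\rangle\ge h(w-y_0)-h(w-a)>0.$$
Given $x\in K$, choose $t>0$ so small that $\lambda=\delta_w+t\delta_x$ satisfies $\langle\eta_\lambda(y_0),a-y_0\rangle>0$. Take $z_n\in Z(n\delta_{y_0}+\lambda,K)$. Since $nh(y_0-z_n)\le\psi_\lambda(y_0)$, we have $z_n\to y_0$. By (1.1), and then by (2.1) with $u=a$,
$$n\langle\eta(z_n,y_0),a-y_0\rangle\ge n\langle\eta(z_n,y_0),a-z_n\rangle\ge\langle\eta_\lambda(z_n),a-z_n\rangle.$$
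The right side is positive for large $n$, so (II) gives $f(z_n,y_0)\le0$.

On the other hand, (B) gives $nf(z_n,y_0)+f_\lambda(z_n)\ge0$. Thus $f_\lambda(z_n)\ge0$ for large $n$, and in the limit
$$f(y_0,w)+tf(y_0,x)\ge0.$$
Since $f(y_0,w)\le0$, we conclude that $f(y_0,x)\ge0$. ∎

**Remark 2.1.** Solvability of (SVIP) can fail if (H2) is dropped, even when $(**)$ holds. Let $K$ be the unit ball of $\ell^2$ and let $h(v)=\frac12(\|v\|-\frac12)_+^2$. Then $h'$ is Lipschitz. The kernel $\eta(x,y)$ vanishes for $\|x-y\|\le\frac12$ and is a positive multiple of $x-y$ otherwise. Projection onto $K$ does not increase distances to points of $K$, so each $\psi_\lambda$ attains its global minimum in $K$. Hence $(**)$ holds, and (B) holds for every $T$.

Let $T(x)=x$ for $\|x\|\ge\frac14$. On the ball of radius $\frac14$, let $T$ be a continuous retraction onto its boundary sphere, which exists by [14]. If $\|x-y\|>\frac12$ and $\|x\|\ge\|y\|$, then $T(x)=x$ and $f(x,y)\le0$. So $T$ is continuous and $\eta$-quasi-monotone. However, for every $y\in K$, the point $x=-T(y)/\|T(y)\|$ satisfies $\|x-y\|>\frac12$ and $f(y,x)<0$.

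The next two theorems are consequences of Theorem 2.7.

**Theorem 2.8.** *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $\eta$ be a gradient kernel. The following are equivalent.*

(i) *Condition $(**)$ holds.*

(ii) (SVIP) *is solvable for every demicontinuous $M$-$\eta$-quasi-monotone map $T:K\to X$ satisfying* (C).

(iii) *For every $p\in X$,* (SVIP) *is solvable for $T(y)=y-p$.*

*If $X$ is uniformly smooth and $\eta(x,y)=J(x-y)$, they are also equivalent to:*

(iv) *$K$ is a nonexpansive retract of $X$.*

**Proof.** (i)⇒(ii). By $(**)$, for every finite mixture $\lambda$ the function $\psi_\lambda$ attains its minimum over $X$ in $K$. Hence $\eta_\lambda=0$ on $Z(\lambda,K)$, so (B) holds for every $T$. Theorem 2.7 applies.

(ii)⇒(iii). For $T(y)=y-p$, the inequalities (1.1) give $f(y,x)+f(x,y)\le0$ and
$$f(y,x)\le h(x-p)-h(x-y). \tag{2.6}$$
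So $T$ is $\eta$-quasi-monotone. Fixing $x$ in (2.6) shows that it satisfies (C).

(iii)⇒(i). Let $\lambda$ be a finite mixture on $K$, let $p\in Z(\lambda,X)$, and let $y$ be a solution for this $p$. By (2.6), $h(x-y)\le h(x-p)$ for all $x\in K$. Hence $y\in Z(\lambda,X)$ and $\eta_\lambda(y)=0$.

(iv)⇒(i). Argue in the same way, taking for $y$ the image of $p$ under the retraction.

(iii)⇒(iv). Let $y,y'$ be solutions for $p,p'$. Test each inequality at the other solution and add. This gives
$$\|y-y'\|^2\le\langle p-p',J(y-y')\rangle\le\|p-p'\|\,\|y-y'\|.$$
So the solution is unique and depends nonexpansively on $p$. For $p\in K$, it equals $p$. ∎

The equivalence of (iii) and (iv) belongs to the classical theory of sunny nonexpansive retractions [9,15]. The contribution of Theorem 2.8 is that these conditions, or (i), imply (ii).

Condition (B) can also hold without $(**)$.

**Theorem 2.9.** *Let $K$ be a nonempty bounded closed convex subset of a real reflexive Banach space, and let $\Phi:K\to K$ be demicontinuous. If $I-\Phi$ is $M$-$\eta$-quasi-monotone for some gradient kernel $\eta$, then $\Phi$ has a fixed point.*

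**Proof.** Taking $u=\Phi(y)$ in (B) shows that $T=I-\Phi$ satisfies that condition. Let $y$ be a solution given by Theorem 2.7. By (1.1), $0\le f(y,\Phi(y))\le-h(\Phi(y)-y)$. Hence $\Phi(y)=y$. ∎

For nonexpansive maps, a fixed point theorem in all reflexive spaces is given in the recent preprint [16]. In uniformly smooth spaces, Theorem 2.9 covers a larger class of maps.

We now drop the assumption that $\eta$ is a gradient kernel. If means exist and can be chosen continuously, no minimal set is needed, and continuity of $T$ along arcs of means suffices.

**Theorem 2.10.** *Let $K\subset X$ be nonempty, bounded and convex. Let $\eta:K\times K\to Y$ be skew, with $\eta(\cdot,y)$ bounded and norm-to-weak continuous for each $y$. Suppose that a point $b(\mu)\in K$ is assigned to each mixture $\mu$ of mass one, in such a way that*

(i) *$\mu[\langle\xi,\eta(\cdot,b(\mu))\rangle]=0$ for all $\xi\in Y^*$, and*

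(ii) *for fixed $p_1,\dots,p_n$, the map $\alpha\mapsto b(\sum\alpha_ip_i)$ is continuous on the standard simplex, zero terms being omitted.*

*Let $T:K\to Y^*$ be $\eta$-quasi-monotone, and assume that for all such $\mu$ and all $x\in K$,*
$$f\big(b((1-t)\mu+t\delta_x),x\big)\to f(b(\mu),x)\qquad\text{as }t\downarrow0. \tag{2.7}$$
*Then* (SVIP) *has a solution.*

**Proof.** We first find a mixture $\nu$ of mass one such that
$$\nu[f(u,\cdot)]\le0\qquad\text{for all }u\in K\text{ near }b(\nu). \tag{2.8}$$
If the sets $\{y\in K:f(z,y)\le0\}$, $z\in K$, have the finite intersection property, any ultrafilter containing them will do.

Otherwise, there are $z_1,\dots,z_n\in K$ with $\max_if(z_i,\cdot)>0$ on $K$. Write $y(\alpha)=b(\sum\alpha_i\delta_{z_i})$. By Brouwer's theorem, the continuous self-map
$$\alpha\mapsto\left(\frac{f(z_i,y(\alpha))_+}{\sum_kf(z_k,y(\alpha))_+}\right)_{i=1}^n$$
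of the simplex has a fixed point $\alpha$. If $\alpha_i>0$, then $f(z_i,u)>0$ for $u$ near $y(\alpha)$, and so $f(u,z_i)\le0$. Thus $\nu=\sum\alpha_i\delta_{z_i}$ satisfies (2.8).

Given $x\in K$, put $u_t=b((1-t)\nu+t\delta_x)$. By (ii), $u_t\to b(\nu)$ as $t\downarrow0$. By (i) with $\xi=T(u_t)$,
$$(1-t)\,\nu[f(u_t,\cdot)]+tf(u_t,x)=0.$$
So (2.8) gives $f(u_t,x)\ge0$ for small $t>0$. By (2.7), $f(b(\nu),x)\ge0$. ∎

**Remark 2.2.** Theorem 2.10 allows nonaffine kernels in the setting $Y=X$ of [1], also in nonreflexive spaces. Let $K$ be weakly compact and convex. Suppose that the maps $y\mapsto y+\eta(x,y)$, $x\in K$, send $K$ into $K$ and have a common Lipschitz constant $k<1$. By skewness, $\eta$ is then Lipschitz in both variables.

The $\mu$-average of these maps, formed with weak limits, is a $k$-contraction of $K$. Its fixed point $b(\mu)$ satisfies (i) and is a Lipschitz function of the weights. By Remark 1.1, the theorem applies to every demicontinuous $M$-$\eta$-quasi-monotone map. An example is the pointwise kernel $\eta(x,y)=\tanh(x-y)$ on $K=\{x\in L^1[0,1]:|x|\le1\text{ a.e.}\}$, for which $k=\tanh^22$.

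Finally, ordinary convex combinations recover the theorem of Kang and Lee. That inner points can be omitted in this affine case is known from [3,4].

**Theorem 2.11.** (See [1,3,4].) *Let $K$ be a nonempty convex subset of a real Banach space $X$. Let $\eta:K\times K\to X$ be skew, weakly continuous in each variable, and satisfy $(*)$. Let $T:K\to X^*$ be hemicontinuous and $M$-$\eta$-quasi-monotone. Assume either that $K$ is weakly compact, or that $X$ is reflexive, $K$ is closed and* (C) *holds. Then* (SVIP), *and hence* (GSVIP), *has a solution.*

**Proof.** For $u=(1-t)y+tx$, skewness and $(*)$ give $\eta(x,u)=(1-t)\eta(x,y)$. So the limits in Remark 1.1 hold, and $T$ is $\eta$-quasi-monotone.

If $K$ is weakly compact, put $b(\sum\alpha_ip_i)=\sum\alpha_ic_i$, where $c_i$ is the weak limit of $p_i$. Condition (i) of Theorem 2.10 follows from $(*)$ and weak continuity, and (ii) is clear. The arcs in (2.7) are segments, so (2.7) follows from hemicontinuity. Theorem 2.10 gives a solution.

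In the other case, $K_\rho=\{x\in K:\|x\|\le\rho\}$ is nonempty and weakly compact. Let $y$ be a solution on $K_\rho$. There is $w\in K$ with $\|w\|<\rho$ and $f(y,w)\le0$: take $w=y$ if $\|y\|<\rho$, and use (C) otherwise. For $x\in K$ and small $t>0$, the point $(1-t)w+tx$ lies in $K_\rho$. Hence
$$0\le f(y,(1-t)w+tx)\le tf(y,x),$$
and $y$ is a solution on $K$. ∎

## REFERENCES

1. M.-K. Kang and B.-S. Lee, Variational inequalities for generalized quasi-monotone maps, *Appl. Math. Lett.* **17** (2004).
2. N. Hadjisavvas and S. Schaible, Quasimonotone variational inequalities in Banach spaces, *J. Optim. Theory Appl.* **90**, 95–111 (1996).
3. D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities, *J. Optim. Theory Appl.* **121**, 445–450 (2004).
4. M. Bianchi and R. Pini, Coercivity conditions for equilibrium problems, *J. Optim. Theory Appl.* **124**, 79–92 (2005).
5. M. Castellani and M. Giuli, Refinements of existence results for relaxed quasimonotone equilibrium problems, *J. Global Optim.* **57**, 1213–1227 (2013).
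6. J. Cotrina and Y. García, Existence results for equilibrium problem, arXiv:1701.00152 (2017).
7. K. Aoyama, H. Iiduka and W. Takahashi, Weak convergence of an iterative sequence for accretive operators in Banach spaces, *Fixed Point Theory Appl.*, Article ID 35390 (2006).
8. W.A. Kirk, A fixed point theorem for mappings which do not increase distances, *Amer. Math. Monthly* **72**, 1004–1006 (1965).
9. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.* **75**, 287–292 (1980).
10. B. Beauzamy and B. Maurey, Points minimaux et ensembles optimaux dans les espaces de Banach, *J. Funct. Anal.* **24**, 107–139 (1977).
11. L. Conger, F. Hoffmann and G. Savaré, Dissipative evolutions in metric spaces, arXiv:2609.20998 (2026).
12. B. Turett, A dual view of a theorem of Baillon, in *Nonlinear Analysis and Applications*, Dekker, New York, 279–286 (1982).
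13. P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.* **115**, 271–310 (1966).
14. S. Kakutani, Topological properties of the unit sphere of a Hilbert space, *Proc. Imp. Acad. Tokyo* **19**, 269–271 (1943).
15. R.E. Bruck, Nonexpansive projections on subsets of Banach spaces, *Pacific J. Math.* **47**, 341–355 (1973).
16. OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, github.com/openai/math (2026).
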